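# Counting Clusters with the Lasso in Over-Specified Mixture Effects Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixture effects regression of Li et al. (2022) splits the scaled coefficients of each cluster into a common effect and a cluster-specific effect, and applies the lasso to both. A component with no cluster-specific effect is therefore not penalized, whatever its variance. We ask what the global maximizer does with such components when it is allowed too many. The parameters are unrestricted, and the permitted number of components $m$ is arbitrary and may exceed the sample size $n$. Suppose that every true cluster has a nonzero cluster-specific effect. We show that the number of fitted components with such an effect consistently estimates the number of clusters, and that these components are $\sqrt n$-consistent. They are asymptotically equivalent to the estimator that knows the number of clusters if and only if $m=o(\log n)$. The surplus components neither disappear nor merge with the true clusters. Once $m$ reaches order $\log n$, some of their variances vanish at polynomial rates, although the criterion is bounded. All the results also hold for the lasso of Städler et al. (2010).

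## 1 Introduction

Finite mixture regression (FMR) describes a population made of latent clusters, each with its own linear model for a response $y$ given predictors $x\in\mathbb R^p$. Penalized likelihood is the standard way to select predictors in this model (Khalili and Chen, 2007; Städler et al., 2010). Li et al. (2022) further separated the predictors with a common effect from the *sources of heterogeneity*, whose scaled effects differ between clusters. Their theory takes the number of clusters as known and provides a consistent local maximizer.

In practice the true number $m_0$ is unknown, and fitting $m>m_0$ components is usually costly, because several of them share one true cluster (Chen, 1995). For normal mixtures with unequal variances, the maximum likelihood estimator then has a Wasserstein rate of $(\log n/n)^{1/\{4(m-m_0+1)\}}$ (Ho and Nguyen, 2016; Zhang and Zhang, 2026). Li et al. expressed the hope that their penalty might reduce the number of clusters by making the effects of some clusters equal.

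In this paper, we start from a different feature of their penalty. It charges nothing for a component placed exactly at the common effect. Such a component appears in two of their fitted models, each time with the smallest weight and the smallest variance. What does the estimator do with these free components, and do they harm the estimation of the real clusters?

We show that all surplus components end up at the common effect. Counting the other components gives $m_0$, and their parameters converge at the parametric rate however large $m$ is. One fit therefore yields the number of clusters and, after thresholding, the relevant predictors and the sources of heterogeneity. The surplus components fit sampling noise, which offers them about $\log n$ nearly independent scales. With $o(\log n)$ components, only extreme scales are used, and the real clusters are unaffected to first order. With more components this is no longer true.

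## 2 Mixture Effects Model with Surplus Components

### 2.1 An Overview of Regularized Mixture Effects Regression

Let $\kappa$ be the standard normal density. For $z=(x,y)$, write $g_{\rho,\phi}(z)=\rho\,\kappa(\rho y-x^{\rm T}\phi)$, where $\rho=1/\sigma$ and $\phi$ is the scaled coefficient vector. A *fit* is a list of $m'$ components $(\pi_j,\rho_j,\phi_j)$, with $\pi_j>0$, $\sum_j\pi_j=1$, $\rho_j>0$ and $\phi_j\in\mathbb R^p$. Its conditional density is $f=\sum_j\pi_jg_{\rho_j,\phi_j}$. Its common effect, cluster-specific effects and penalty are

$$\beta_0=\frac1{m'}\sum_{j=1}^{m'}\phi_j,\qquad \beta_j=\phi_j-\beta_0,\qquad \mathcal P=\|\beta_0\|_1+\sum_{j=1}^{m'}\|\beta_j\|_1. \tag{2.1}$$

We study a global maximizer, over all fits with at most $m$ components, of

$$\sum_{i=1}^n\log f(z_i)-n\lambda\mathcal P. \tag{2.2}$$

This is the non-adaptive criterion that Li et al. call Mix-HP-L. Replacing the definition of $\beta_0$ by $\beta_0=0$ gives the criterion Mix-L of Städler et al. (2010). Our statements and proofs cover both.

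The closest work on over-specified FMR is that of Khalili et al. (2026). They add a penalty that keeps the weights away from zero, so that the fitted components form groups around the true ones, and they recover the sparsity pattern within each group. Chen and Khalili (2008) and Manole and Khalili (2021) select the order by combining a weight penalty with a fusion penalty. The latter obtain the parametric rate up to logarithms, for fixed $m$ and a compact parameter space. They require strong identifiability, which fails for normal mixtures with unknown means and variances. Do et al. (2024) cover that family by merging components after fitting, again for fixed $m$, compact parameter spaces and up to logarithms.

Without a bound on $m$, Gassiat and van Handel (2013) obtain order consistency for location mixtures by penalizing the order itself. Zhang and Volgushev (2026) obtain parametric density rates for the nonparametric maximum likelihood estimator on a compact parameter space; see also Han et al. (2026). Criterion (2.2) has no weight, fusion or order penalty, and we impose no compactness.

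### 2.2 Active and Central Components

**Definition 2.1.** Component $j$ is *active* if $\beta_j\ne0$, and *central* if $\beta_j=0$.

Adding or deleting a central component changes neither $\beta_0$ nor $\mathcal P$. We always merge central components with equal variances, and do not count them twice. Every other component has a price, which does not decrease with its weight.

**Proposition 1.**

- (i) Let $I$ be a nonempty set of components of a fit, and let $\beta_{0,I}$ and $\mathcal P_I$ be computed from these components alone. With $T=\sum_{j\notin I}\|\beta_j\|_1$,
$$\|\beta_{0,I}-\beta_0\|_1\le T/|I|,\qquad \mathcal P\ge\mathcal P_I+T/|I|.$$
- (ii) Suppose that $\lambda>0$, and that $y_i\neq0$ and $\|x_i\|_\infty\le1$ for all $i$. Then (2.2) attains its maximum for every $m$, and the maximum is the same for all $m\ge n+1$.

Thus $m=n+1$ amounts to no restriction at all. The proof is in Section B of the Supplementary Materials.

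## 3 Asymptotic Properties

We keep $p$ and the true model fixed, and let $m=m_n\ge m_0$ be any sequence. Conditions 1–3 in Section A.1 require a bounded design that charges no hyperplane through the origin, no central true cluster, and a tuning parameter in a wide range. An intercept is allowed, and any $\lambda=n^{-a}$ with $1/2\le a<1$ qualifies.

Take any measurable choice of global maximizer. Let it have $\widehat m$ active components and $J$ central ones, the latter with total weight $\epsilon$. Let $\check\theta$ collect the parameters of the active components, with their weights rescaled to sum to one. Let $\widetilde\theta$ be the maximizer for $m=m_0$. Both are labeled to best match the true parameter $\theta^*$.

**Theorem 1 (Number of Clusters).** *Under Conditions 1–3, for any sequence $m\ge m_0$,*
$$\Pr(\widehat m=m_0)\to1,\qquad \sqrt n(\check\theta-\theta^*)=O_p(1),\qquad \sqrt n\,\epsilon=O_p(1).$$

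**Theorem 2 (Central Components).** *Assume Conditions 1–3.*

- *(i) Let $m=o(\log n)$. Then $\Pr(J=m-m_0)\to1$ and $\sqrt n\,\epsilon=o_p(1)$. For any compact subset of $(0,2\max_j\sigma_j^{*2})$, the probability that it contains the variance of a central component tends to zero.*
- *(ii) Let $\liminf m/\log n>0$, $0<\alpha_1<\alpha_2<1$ and $J_n=o(\log n)$. With probability tending to one, more than $J_n$ central components have standard deviations in $[n^{-\alpha_2},n^{-\alpha_1}]$.*

**Theorem 3 (Cost of Over-Specification).** *Under Conditions 1–3,*
$$\sqrt n(\check\theta-\widetilde\theta)=o_p(1)\quad\text{if and only if}\quad m=o(\log n).$$

By Theorem 1, setting to zero the estimated effects smaller than $n^{-1/4}$ in absolute value recovers the support of $(\beta_0^*,\ldots,\beta_{m_0}^*)$ with probability tending to one. This support determines the relevant predictors and the scaled sources of heterogeneity.

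Theorem 2 shows that the way of counting matters. For fixed $m>m_0$, the fit has $m$ distinct components and $m_0+1$ distinct vectors $\phi_j$, so neither count is consistent. It also shows that a bounded criterion need not keep the variances away from zero.

If $\sqrt n\lambda\to0$, then $\widetilde\theta$ has the first-order expansion of the consistent root of the likelihood equations. Theorem 3 then gives full asymptotic efficiency whenever $m=o(\log n)$. The mechanism is related to the divergence of mixture likelihood ratios found by Hartigan (1985). Here that divergence draws the surplus components to scales where they do no harm.

## 4 The Applications Revisited

In the suicide risk study of Li et al. (2022), the only heterogeneous coefficients are $(0.27,0,-0.27)$. The second component is therefore central. It has weight $0.02$ and the smallest standard deviation. In their analysis of whole brain volume, the only heterogeneous coefficients are $(0.34,0,-0.34)$. The second component is again central, with weight $0.01$ and standard deviation $0.02$, against $0.78$ and $0.61$ for the others.

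These fits used adaptive weights and BIC, and the second used discrete predictors, so our theorems do not apply to them literally. The theorems do show that sampling noise alone produces light central components, so such components should be interpreted with care.

## 5 Discussion

We have shown that a lasso designed for heterogeneity pursuit also counts clusters, and have found exactly how many surplus components it tolerates at no first-order cost. The results are pointwise in the true model and concern the global maximizer, which the EM algorithm need not find.

Several cases are not covered. A true central cluster can be split at no cost and needs a different analysis. For Mix-HP-L, though not for Mix-L, this excludes $m_0=1$. Discrete designs and growing $p$ also remain open. Finally, Theorem 2(i) allows a central component to be either very narrow or wide. We expect only the first to occur for fixed $m$, but have not proved it.

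# Supplementary Materials

## A Proofs of the Main Theorems

### A.1 Regularity Conditions and Notation

**Condition 1.** The $z_i$ are independent and identically distributed. The conditional density $f^*$ of $y$ is a fit with $m_0$ distinct pairs $(\rho_j^*,\phi_j^*)$. Moreover $\|x\|_\infty\le1$, and $\Pr(x^{\rm T}u=0)=0$ for all $u\ne0$.

**Condition 2.** $\beta_j^*\neq0$ for $j=1,\ldots,m_0$.

**Condition 3.** $\lambda=O(n^{-1/2})$, and $n\lambda/(\log n)^a\to\infty$ for every $a>0$.

Write $L=\log n$. Positive constants $c,C$ may change between lines and do not depend on $n$ or $m$. Integrals in $z$ are taken with respect to the law of $x$ times Lebesgue measure. We write $E$ for expectation under $f^*$, $\mathbb P_n$ for the sample average, and $H^2(f)=\int(\sqrt f-\sqrt{f^*})^2$. "With high probability" means with probability tending to one. We work on the high-probability event that $n^{-2}\le|y_i|\le C_0\sqrt L$ for all $i$. On it, $f^*(z_i)\ge n^{-C}$.

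Define
$$\ell(f)=\sum_i\log f(z_i)-n\int f.$$
Among multiples of $f$, this is largest at total mass one, and $\mathcal P$ does not involve the weights. Hence a maximizer $\widehat f$ of (2.2) also maximizes $\ell-n\lambda\mathcal P$ over *all positive weights*.

We omit hats on the components of $\widehat f$. Put $w_{ij}=\rho_jy_i-x_i^{\rm T}\phi_j$ and $p_{ij}=\pi_jg_{\rho_j,\phi_j}(z_i)/\widehat f(z_i)$. Stationarity in $\pi_j$ and $\rho_j$ gives
$$\sum_ip_{ij}=n\pi_j=\sum_ip_{ij}\rho_jy_iw_{ij}. \tag{A.1}$$
We have $|x^{\rm T}\phi_j|\le\mathcal P$, so $\rho_jy_iw_{ij}\ge(\rho_j^2y_i^2-\mathcal P^2)/2$. By (A.1), also $\rho_jy_iw_{ij}\ge1$ for some $i$. Therefore
$$\sum_ip_{ij}\rho_j^2y_i^2\le(2+\mathcal P^2)n\pi_j,\qquad \rho_j\max_i|y_i|\ge\frac1{1+\mathcal P}. \tag{A.2}$$

Let $\theta$ parameterize $m_0$ components with free positive weights, and let $f_\theta$ be their weighted sum. Put $\ell_0(\theta)=\ell(f_\theta)$, $\psi=\nabla\log f_{\theta^*}$ and $\mathcal I=E\psi\psi^{\rm T}$. Near $\theta^*$ we have $\|\nabla\log f_\theta\|\le C(1+y^2)$, and higher derivatives are bounded by polynomials in $|y|$. Thus $\nabla\ell_0(\theta^*)=O_p(\sqrt n)$, and $-n^{-1}\nabla^2\ell_0\to\mathcal I$ in probability, uniformly on shrinking neighborhoods of $\theta^*$.

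### A.2 Identifiability

Identifiability of infinite location-scale normal mixtures depends on the geometry of the support; see Nguyen and Nguyen (2026). We need a sufficient condition that also allows derivatives.

**Lemma 1.** *Let $\nu$ be a compactly supported distribution on the $(\mu,v)$-plane, equal to a finite signed measure plus a finite combination of first derivatives of point masses. Suppose that almost every line $\{v=\text{const}\}$ meets its support in at most one point. If $\langle\nu,e^{is\mu-s^2v/2}\rangle=0$ for all real $s$, then $\nu=0$.*

*Proof.* The entire function $\langle\nu,e^{s\mu+tv}\rangle$ vanishes on $t=s^2/2$, so its quotient by $s^2/2-t$ is entire. A constant-coefficient equation with compactly supported right side has a compactly supported solution exactly when the transform divided by the symbol is entire (Hörmander, 1990, Theorem 7.3.2). Hence $\nu=(\tfrac12\partial_\mu^2+\partial_v)U$ for a compactly supported distribution $U$.

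Off the support of $\nu$, $U$ solves the heat equation in time $-v$. It is therefore smooth there, and analytic in $\mu$. It vanishes for large $|\mu|$, so by analytic continuation it vanishes on almost every horizontal line, except at one point at most. By continuity, $U=0$ off the support of $\nu$, which is a Lebesgue null set.

Now $U$ is the convolution of $\nu$ with the fundamental solution, which is locally integrable and smooth away from the origin. So $U$ is locally integrable away from the finitely many points carrying derivatives, and hence is supported on these points. If $U\ne0$, then $\nu$ would contain a derivative of a point mass of order at least two. This is excluded. ∎

We use the following consequence. If $Q$ is a finite signed measure on a bounded range of $\sigma\ge0$, then
$$u^{\rm T}\nabla f_{\theta^*}(x,\cdot)+\int N(\sigma x^{\rm T}\beta_0^*,\sigma^2)\,dQ(\sigma)=0\ \text{ for a.e. }x\quad\Longrightarrow\quad u=0,\ Q=0. \tag{A.3}$$
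Indeed, for almost every $x$, the points $(\sigma_j^*x^{\rm T}\phi_j^*,\sigma_j^{*2})$ are distinct and lie off the curve $\{(\sigma x^{\rm T}\beta_0^*,\sigma^2):\sigma\ge0\}$, by Conditions 1 and 2. Lemma 1 shows that $Q$, the $\pi$- and $\rho$-coordinates of $u$, and each $x^{\rm T}u_{\phi_j}$ vanish. Condition 1 then gives $u=0$. In particular, $\mathcal I$ is positive definite.

**Lemma 2.** *There are $\eta,C>0$ with the following property. Any fit with $\mathcal P\le\mathcal P^*+\eta$ and $\|f-f^*\|_{L_1}\le\eta$ has a set $I$ of $m_0$ components, with parameter $\theta$, such that*
$$d:=\|\theta-\theta^*\|+\sum_{j\notin I}\pi_j\le C\|f-f^*\|_{L_1}.$$

*Proof.* Take a sequence of counterexamples with $\eta\to0$ and $C\to\infty$. Along a subsequence, $\beta_0\to\bar\beta$, and the mixing measures of $(\sigma,\phi)$ converge weakly to some $G$ on $[0,\infty]\times\mathbb R^p$. We may also assume that $f(x,\cdot)\to f^*(x,\cdot)$ in $L_1$ for almost every $x$.

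Tightness excludes mass at $\sigma=\infty$, so $G$ generates $f^*$. The normal tails of $f^*$ then force $G$ to have compact support. At most $\mathcal P/a$ components have $\|\beta_j\|_1>a$, so this support lies in the union of $\{\phi=\bar\beta\}$ and a countable set. By Lemma 1, $G$ and the true mixing measure have the same image under $(\sigma,\phi)\mapsto(\sigma x^{\rm T}\phi,\sigma^2)$. In particular, $G$ has no mass at $\sigma=0$. Almost every $x$ separates the countably many values of $\phi$ involved, so $G$ is the true mixing measure.

Form $I$ by choosing one component converging to each true pair. Then $\mathcal P_I\to\mathcal P^*$, and Proposition 1(i) gives $T\to0$. So the remaining $\phi_j$ converge uniformly to $\beta_0^*$. By Condition 2 they stay away from the true pairs, and hence $d\to0$.

Along a further subsequence, $(\theta-\theta^*)/d\to u$, and the mixing measure of the remaining $\sigma_j$, divided by $d$, converges to some $Q$ on $[0,\infty]$. Here $\|u\|+|Q|=1$, where $|Q|$ is the total mass. Since $\|f-f^*\|_{L_1}=o(d)$, we have $(f-f_\theta)/d\to-u^{\rm T}\nabla f_{\theta^*}$ in $L_1$. As before, $Q$ has bounded support. This contradicts (A.3). ∎

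### A.3 The Surplus Components Are Central

For an integer $1\le K\le n$, consider fits of any size with $\mathcal P\le K$ and all $\rho_j\in[n^{-2},n^4]$. Let $\mathcal F_K$ consist of the functions
$$h=f\pm\frac1{4L}\sum_{j\in S}\pi_j\,\partial_kg_{\rho_j,\phi_j},$$
where $S$ is any set of components, possibly empty, and $\partial_k$ differentiates in the $k$th coordinate of $\phi$. The next proof uses moment matching, as in Ghosal and van der Vaart (2001).

**Lemma 3.** *With high probability, for all $K\le n$ and $h\in\mathcal F_K$,*
$$\sum_i\log\{h_+(z_i)/f^*(z_i)\}\le KL^C-nH^2(h_+)/2.$$

*Proof.* At most $K$ components have $\|\beta_j\|_1>1$; we keep these. To treat the others, divide the range of $\log\rho$ into $O(KL)$ intervals of length $1/(8K)$. For an interval with midpoint $\log\rho'$, consider the complex polydisc centered at $(\log\rho',\beta_0)$ with radii $(1/(8K),2,\ldots,2)$.

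On this polydisc, $\rho y-x^{\rm T}\phi$ differs from $w=\rho'y-x^{\rm T}\beta_0$ by at most $|w|/4+2p+1$. So its square has real part at least $w^2/3-C$, and $|g|+|\partial_kg|\le C\rho'e^{-w^2/8}$. By Cauchy's estimates, truncating the Taylor series at degree $N$ in each variable leaves an error of at most $C2^{-N}\rho'e^{-w^2/8}$ on the polydisc of half these radii.

Apply Carathéodory's theorem in each interval, separately to $S$ and its complement. It preserves all the corresponding moments using at most $(N+1)^{p+1}$ components. With $N=O(L)$, $h$ is thus within $n^{-4}$, in both $L_1$ and $L_\infty$, of a function of the same form with $KL^C$ components. Such functions are $n^C$-Lipschitz in their parameters for both norms. So $\mathcal F_K$ has an $n^{-3}$-net $\mathcal N_K$ for both norms with $\log|\mathcal N_K|\le KL^C$.

For the net point $h'$ of $h$, put $\bar h=h'_++n^{-3}1\{|y|\le C_0\sqrt L\}$. Then $h_+\le\bar h$ at the data, and $H^2(h_+)\le2H^2(\bar h)+n^{-2}$. Also $\int h=1$, and a component contributes negatively to $h$ only where its standardized residual exceeds $4L$ in absolute value. So $\int\bar h\le1+n^{-2}$, and
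$$E\sqrt{\bar h/f^*}\le\exp\{n^{-2}-H^2(\bar h)/2\}.$$
By Markov's inequality, $\sum_i\log(\bar h/f^*)(z_i)>2a-nH^2(\bar h)$ has probability at most $e^{1-a}$. Take $a=\log|\mathcal N_K|+2L$, and sum over the net and over $K$. ∎

Let $\widehat\theta$ collect the active components before their weights are rescaled, and put $\Delta=\widehat\theta-\theta^*$. Let $p_i$ be the sum of $p_{ij}$ over central $j$. Set $\underline\rho=\min_j\rho_j^*/2$, and let $\epsilon_w$ be the weight of the central components with $\rho_j<\underline\rho$.

**Lemma 4.** *With high probability, $\widehat m=m_0$ and*
$$\|\Delta\|+\epsilon\le L^Cn^{-1/2},\qquad \epsilon_w\le L^Cn^{-2/3},\qquad cL^{-1/2}\le\rho_j\le n^4. \tag{A.4}$$
*Moreover, for some $R$ with $\|R\|\le L^C$,*
$$\nabla\ell_0(\widehat\theta)-\sum_ip_i\nabla\log f_{\widehat\theta}(z_i)+R\in n\lambda\,\partial\mathcal P(\widehat\theta). \tag{A.5}$$

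*Proof.* *Preliminary rates.* Comparing $\widehat f$ with $f^*$ through the bound (B.1) gives $\lambda\mathcal P\le\log(1+\mathcal P)+CL$. So $\mathcal P<n$, and (A.2) places all $\rho_j$ in $[n^{-2},n^4]$. Lemma 3 now gives
$$nH^2(\widehat f)/2+n\lambda(\mathcal P-\mathcal P^*)\le(1+\mathcal P)L^C.$$
By Condition 3, $\mathcal P\le\mathcal P^*+o(1)$ and $H(\widehat f)\to0$.

Take $I$ from Lemma 2. For the moment, define $\widehat\theta,\Delta,\epsilon,p_i$ with $I$ in place of the active set. Since $\mathcal P\ge\mathcal P_I\ge\mathcal P^*-C\|\Delta\|$ and $\|\Delta\|+\epsilon\le CH(\widehat f)$, the last display gives $H(\widehat f)\le L^Cn^{-1/2}$. This proves the first bound in (A.4), and (A.2) gives the third. Comparison with $f^*$ also gives $\ell(\widehat f)\ge\ell(f^*)-L^C$.

*Small gradients.* Let $\chi(a)=-\log(1-a)-a\ge a^2/2$ for $0\le a<1$. By (A.1), Lemma 3 and a Taylor expansion of $\ell_0$,
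$$\tfrac12\sum_ip_i^2\le\sum_i\chi(p_i)=\ell(\widehat f)-\ell_0(\widehat\theta)\le L^C.$$
For $S\subset I^c$, let $D_S=\sum_i\sum_{j\in S}p_{ij}w_{ij}x_i$. The corresponding $h$ satisfies $h(z_i)/\widehat f(z_i)=1+a_i$, with $\sum_ia_i=\pm D_{S,k}/(4L)$. Here $|a_i|\le p_i/4+1/n$, because the terms with $|w_{ij}|>L$ total at most $n^C\kappa(L)$. Therefore
$$\pm D_{S,k}/(4L)-\sum_ia_i^2\le\sum_i\log(1+a_i)\le L^C,$$
where the last step uses Lemma 3 and the lower bound on $\ell(\widehat f)$. So $\|D_S\|_\infty\le L^C$ for all $S\subset I^c$.

*Exact zeros.* Replace each $\phi_j$ with $j\notin I$ by $(1-a)\phi_j+a\beta_{0,I}$. At $a=1$ the penalty is $\mathcal P_I$. By convexity and Proposition 1(i), it falls by at least $aT/m_0$ for $0\le a\le1$. The derivative of $\ell$ at $a=0$ is
$$D_{I^c}^{\rm T}(\beta_{0,I}-\beta_0)-\sum_{j\notin I}D_{\{j\}}^{\rm T}\beta_j\ge-2L^CT.$$
Optimality and Condition 3 force $T=0$. By Condition 2, the components in $I$ are active.

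*Remaining claims.* Varying $\theta$ while keeping the other components central gives (A.5), where $R$ is a fixed linear image of $D_{I^c}$. Finally, the set $A=\{\underline\rho|y|>\sqrt{0.6L}\}$ has true probability at most $1/n$. Each central component with $\rho_j<\underline\rho$ gives it probability at least $n^{-1/3}$. Thus $n^{-1/3}\epsilon_w\le\int_A\widehat f\le2/n+2H^2(\widehat f)\le L^C/n$. ∎

By (A.2) and (A.4), any set $S$ of central components satisfies
$$\sum_i\sum_{j\in S}p_{ij}(1+y_i^2)\le Cn\sum_{j\in S}\pi_j+L^Cn^{1/3}. \tag{A.6}$$

### A.4 The Weight of the Central Components

For the converse in Theorem 3 we need to allow a small tilt of the data distribution. Fix $\varrho_0\ge\max(1,8\underline\rho)$ such that the bounded function $\zeta=g_{\varrho_0,\beta_0^*}/f^*-1$ satisfies $E\zeta\psi\ne0$. This is possible because, as $\varrho_0\to\infty$, the $\rho_1$-coordinate of $E\zeta\psi$ tends to $E\{\pi_1^*\kappa(x^{\rm T}\phi_1^*)/f^*(x,0)\}>0$.

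In this subsection the data have density $f^*(1+\delta\zeta)$, where either $\delta=0$, or $\sqrt n\delta\le L$ tends to infinity slowly. The symbol $E$ still refers to $f^*$. For fixed $\sqrt n\delta$, these laws are contiguous to the original ones. By a diagonal argument, slow enough growth preserves any finite list of high-probability statements and convergences in probability. We apply this to Lemma 4, for both $m$ and $m_0$, and to the laws of large numbers that we use. Note that
$$\nabla\ell_0(\theta^*)=n\delta E\zeta\psi+O_p(\sqrt n). \tag{A.7}$$

Put $d=\|\Delta\|+\epsilon+\delta$ and
$$b_\rho=\kappa(\rho y-x^{\rm T}\beta_0^*)/f^*,\qquad \widehat b_\rho=\kappa(\rho y-x^{\rm T}\beta_0)/f_{\widehat\theta},\qquad \widehat r=\sum_{j\text{ central}}\pi_j\rho_j\widehat b_{\rho_j}.$$
Then $\widehat f=f_{\widehat\theta}(1+\widehat r)$ and $Eb_\rho=1/\rho$. For $\rho'\le\rho$, convexity gives $(\rho'y-a)^2\le a^2+(\rho y-a)^2$. Hence, for a constant $C_1\geq1$,
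$$b_\rho\le C_1b_{\rho'},\qquad \widehat b_\rho\le C_1\widehat b_{\rho'}\qquad(\rho'\le\rho). \tag{A.8}$$
At the data points, uniformly in $\rho$,
$$|\widehat b_\rho-b_\rho|\le C\|\Delta\|(1+y^2)b_{\rho/2},\qquad \widehat b_\rho\le Cb_{\rho/2},\qquad \widehat b_\rho\le2b_\rho+n^{-6}. \tag{A.9}$$
The first two bounds follow from the mean value theorem, since $f_\theta\ge f^*/2$ at the data for $\theta$ between $\theta^*$ and $\widehat\theta$. For the third, $\widehat b_\rho/b_\rho\to1$ when $\rho|y|\le L$, and $\widehat b_\rho\le n^{-6}$ otherwise. For $\rho\ge\varrho_0$, comparison of normal tails also gives $\widehat b_\rho\le C$ and $\widehat b_\rho/f_{\widehat\theta}\le Cb_{\rho/2}$ at the data.

Next,
$$\Gamma:=1+\sup_{\rho\ge\underline\rho}\rho\,\mathbb P_n\{(1+y^2)b_{\rho/2}\}=O_p(1).$$
On $|y|>1$, the functions involved have the integrable envelope $C(1+y^2)e^{-\underline\rho|y|}/f^*$. On $|y|\le1$ they are at most $C\rho e^{-\rho|y|}$, whose average is at most $C\sup_{a>0}\mathbb P_n(|y|\le a)/a$. This is $O_p(1)$, since the uniform empirical distribution function satisfies $\Pr\{\sup_aF_n(a)/a\ge K\}=1/K$ for $K\ge1$ (Daniels, 1945). For $\rho<\underline\rho$ the corresponding supremum is at most $CL^2$, because $\mathbb P_n(1/f^*)\le L$ with high probability, by Markov's inequality on $|y|\le C_0\sqrt L$.

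For $r=tb_\rho$, define $V_t(\rho)=nE\{r^2/(1+r)\}$. Let $\omega(r)=\log^2(1+r)$.

**Lemma 5.** *For each $t>0$ there is a random variable $W_t\ge0$, with mean at most $C$, such that for all $\rho$ and $r=tb_\rho$,*
$$n\mathbb P_n\frac r{1+r}-\frac{nt}\rho\le W_t-\frac{V_t(\rho)}2+n\delta E\frac{\zeta r}{1+r},\qquad n\mathbb P_n\,\omega(r)\le W_t+C\{1+V_t(\rho)\}.$$

*Proof.* Let $v\in\{1,2,4,\ldots\}$. The set $\{\rho:V_t(\rho)\le v\}$ is closed. It is nonempty and bounded away from zero, since $n(t/\rho-1)\le V_t(\rho)\le nt/\rho$. Let $\rho(v)$ be its least element. By (A.8), $\bar r=C_1tb_{\rho(v)}$ dominates $r$ on this set, and $nE\{\bar r^2/(1+\bar r)\}\le Cv$.

The functions $r/(1+r)$ are a fixed monotone transform of members of a space of bounded dimension. So they form a VC-subgraph class of bounded index, with envelope $F=\bar r/(1+\bar r)\le1$. Let $A_v$ be the supremum of the absolute centered sums over this class. For such a class, the fourth moment of $A_v$ is at most a constant times the mean of $\{\sum_iF^2(z_i)\}^2$ (van der Vaart and Wellner, 1996, Theorem 2.14.1), and hence at most $Cv^2$.

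Let $B_v$ be the absolute centered sum of $\omega(\bar r)$. It satisfies the same moment bound, because $\omega(r)^k\le Cr^2/(1+r)$ for $k=1,\ldots,4$. Set
$$W_t=A_1+B_1+\sum_{v\ge2}(A_v+B_v-v/4)_+.$$
Since $(a-v/4)_+\le64a^4/v^3$, its mean is at most $C\sum_v1/v$. Given $\rho$, take the least $v\ge V_t(\rho)$. Then $A_v+B_v\le W_t+V_t(\rho)/2$. Both claims follow, using $nE\{r/(1+r)\}=nt/\rho-V_t(\rho)$ and $nE\omega(\bar r)\le Cv$. ∎

**Levels.** For a central component $j$, let $\tau_j=C_1^{-1}\sum\pi_l\rho_l$, summed over central $l$ with $\rho_l\le\rho_j$. By (A.8), $\widehat r\ge\tau_j\widehat b_{\rho_j}$. By (A.1), $\mathbb P_n\{\widehat b_{\rho_j}/(1+\widehat r)\}=1/\rho_j$. So for $t\le\tau_j$, with all functions taken at $\rho=\rho_j$, Lemma 5 gives
$$0\le nt\,\mathbb P_n\frac{\widehat b\,(\widehat r-t\widehat b)}{(1+t\widehat b)(1+\widehat r)}\le W_t-\frac{V_t(\rho_j)}2+nt\,\mathbb P_n\frac{\widehat b-b}{(1+t\widehat b)(1+tb)}+nt\delta E\frac{\zeta b}{1+tb}. \tag{A.10}$$

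From now on, $t$ ranges over $\{2^kn^{-1/2}:k\in\mathbb Z\}$ with $t\le n^4$. Component $j$ has *level* $t$ if $t\le\tau_j<2t$. For an occupied level, let $\rho_{[t]}$ be its smallest $\rho_j$, and put
$$V_t=V_t(\rho_{[t]}),\qquad e_t=t/\max(\rho_{[t]},\underline\rho).$$
The sum of $\pi_j\rho_j$ over levels up to $t$ is at most $2C_1t$. Hence the components of level $t$ with $\rho_j\ge\underline\rho$ have total weight at most $Ce_t$. Also $t/\rho_{[t]}\le\epsilon$, and $t/\rho_{[t]}\le\epsilon_w$ if $\rho_{[t]}<\underline\rho$. With high probability, every occupied level satisfies
$$cn\min(t,1)e_t\le V_t\le2W_t+C\Gamma nde_t+1. \tag{A.11}$$
The lower bound holds because $b_\rho\ge c$ on $|y|\le1/\max(\rho,1)$. The upper bound follows from (A.9) and (A.10). When $\rho_{[t]}<\underline\rho$, the last two terms of (A.10) are at most $CL^2nd\epsilon_w=o(1)$.

The variable
$$\Xi=\sum_{t\ge n^{-1/2}}\frac{1+W_t}{\sqrt n\min(t,1)}+\frac1L\sum_{t\ge n^{-2}}(1+W_t),$$
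summed over all grid points in these ranges, has bounded mean. Let $t_0=C_2\Gamma d+n^{-1/2}$ with $C_2$ large. For $t\ge t_0$, (A.11) gives $V_t\le4W_t+2$. Summing over occupied levels, we obtain
$$\sum_{t\ge t_0}e_t\le\frac{C\Xi}{\sqrt n},\qquad\sum_{t<t_0}e_t\le Ct_0,\qquad \sum_{t\ge n^{-2}}V_t\le C\Gamma^2\Xi(L+nd^2). \tag{A.12}$$

**Moving a component.** By (A.1), deleting central component $j$ lowers $\ell$ by $\gamma_j=\sum_i\chi(p_{ij})$. The function $\chi$ is superadditive, and $\chi\{r/(1+r)\}\le\omega(r)$. By (A.8) and (A.9), level $t$ contributes at most $Ctb_{\rho_{[t]}}+1/n$ to $\widehat r$ at the data. Lemma 5 therefore gives
$$\sum_{j\text{ of level }t}\gamma_j\le C(1+W_t+V_t),\qquad\sum_j\gamma_j\le C\Gamma^2\Xi(L+nd^2). \tag{A.13}$$
For the second bound, note that levels below $n^{-2}$ have total weight $O(n^{-2}\sqrt L)$, and so contribute $o(1)$.

Let $\gamma=0$ if $J<m-m_0$, and $\gamma=\min_j\gamma_j$ otherwise, with $\min\emptyset=\infty$. This is the cost of making room for a new component. A deletion can only increase the gain from a later addition. So, by global optimality, adding a central component of weight $e$ at $\varrho\ge\varrho_0$ to $\widehat f$ raises $\ell$ by at most $\gamma$. Using $\log(1+a)\ge a-a^2$, we get
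$$\gamma\ge e\sum_i\{\varrho\,\widehat b_\varrho(z_i)(1-p_i)-1\}-C\Gamma ne^2\varrho. \tag{A.14}$$

**Limits.** Let $\Psi=(1+y^2)b_{\underline\rho/4}$. Call a sequence of samples of increasing sizes *regular* if it has the following properties:

- the high-probability statements above and the convergence of the Hessian hold along it;
- $\mathbb P_n$ converges weakly to the untilted law of $z$, and $\mathbb P_n\Psi\to E\Psi$;
- $\Gamma$, $\Xi$ and the remainder in (A.7) divided by $\sqrt n$ stay bounded.

From any sequence of events with probabilities bounded away from zero, one can select a regular sequence of samples.

**Lemma 6.** *Suppose that $\sqrt nd\to\infty$ along a regular sequence. Along a subsequence, $\Delta/d\to u$, $\delta/d\to s$, and the mixing measure of the central $\rho_j$, divided by $d$, converges weakly to a measure $Q$ on $[\underline\rho,\infty)$. Here $\|u\|+|Q|+s=1$. With $q=\int\rho b_\rho\,dQ(\rho)$ and $\xi=u^{\rm T}\psi+q-s\zeta$,*
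$$E\xi\psi=0,\qquad E\xi^2\le-sE\xi\zeta.$$

*Proof.* We have $\epsilon_w=o(d)$. By (A.12), the central components with $\rho_j>K$ have weight at most $Ct_0/K+o(d)$, and $t_0=O(d)$. This gives tightness and the limits. It follows that $\widehat r/d\to q$ locally uniformly on $\{y\ne0\}$.

Suppose that functions $F_n$ converge locally uniformly on $\{y\ne0\}$ to a continuous $F$. By regularity, $\mathbb P_nF_n\to EF$ if $|F_n|\le C\Psi$ at the data, and $\liminf\mathbb P_nF_n\ge EF$ if $F_n\ge0$. If $|F_n|\le C(1+y^2)$ at the data, then also
$$(nd)^{-1}\sum_ip_iF_n(z_i)\to EqF. \tag{A.15}$$
To see this, apply the dominated case to the components with $\underline\rho\le\rho_j\le K$, bound the others by (A.6), and let $K\to\infty$ through continuity points of $Q$.

Divide (A.5) by $nd$. By (A.7) and (A.15), the limit is $sE\zeta\psi-\mathcal Iu-Eq\psi=0$. That is, $E\xi\psi=0$.

Now take $\rho$ in the support of $Q$ with $Q[\underline\rho,\rho]>0$, which covers $Q$-almost every $\rho$. The largest $\rho_j$ in a slowly shrinking neighborhood of $\rho$ satisfies $\rho_j\to\rho$ and $\liminf\tau_j/d>0$. Along a further subsequence, choose grid points $t\le\tau_j$ with $t/d\to\eta>0$; here $\eta$ can be arbitrarily small.

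Divide (A.10) by $ntd$ and drop the term $-V_t(\rho_j)/2$. We have $W_t/(ntd)\le\Xi/(\sqrt nd)\to0$. The term containing $\widehat b-b$ is dominated by (A.9). It tends to $-Eb_\rho u^{\rm T}\psi$, because $\int\kappa(\rho y-x^{\rm T}\beta_0)$ does not depend on $\beta_0$. The integrand on the left is nonnegative, so
$$Eb_\rho(q-\eta b_\rho)\le-Eb_\rho u^{\rm T}\psi+sEb_\rho\zeta.$$
Monotone convergence as $\eta\downarrow0$ gives $Eb_\rho\xi\le0$. Integrate against $\rho\,dQ(\rho)$, noting that $Eq(1+y^2)<\infty$. This gives $Eq^2<\infty$ and $Eq\xi\le0$. Finally, $E\xi^2=u^{\rm T}E\xi\psi+Eq\xi-sE\xi\zeta\le-sE\xi\zeta$. ∎

### A.5 Proof of Theorem 1

Take $\delta=0$. Lemma 4 gives $\Pr(\widehat m=m_0)\to1$. If $\sqrt nd$ were not bounded in probability, it would diverge along a regular sequence. Lemma 6 with $s=0$ would then give $\xi=0$, and (A.3) would give $u=0$ and $Q=0$. This contradicts $\|u\|+|Q|=1$. So $d=O_p(n^{-1/2})$, and the theorem follows from $\|\check\theta-\widehat\theta\|\le C\epsilon$. ∎

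### A.6 Proof of Theorem 2

Take $\delta=0$. By Theorem 1 and (A.11), $V_t\le2W_t+O_p(1)$ uniformly over the occupied levels.

**Lemma 7.** *Fix $0<\alpha_1<\alpha_2<1$, $J_n=o(L)$ and $K>0$. Let $\Omega_n$ be the event that at most $J_n$ central components have $\rho_j$ in the window $[n^{\alpha_1},n^{\alpha_2}]$. Then $\Pr(\Omega_n,\ \gamma\le K)\to0$.*

*Proof.* Let $\eta=(\alpha_2-\alpha_1)/3$, and let $\mathcal D$ be the set of powers of two in $[n^{\alpha_1+\eta},n^{\alpha_2-\eta}]$. Its size is of order $L$. Taking $e=(n\varrho)^{-1/2}$ in (A.14) and using (A.9), we get, uniformly on $\mathcal D$,
$$\gamma\ge Z_\varrho-X_\varrho-O_p(1),\qquad Z_\varrho=\sqrt{n\varrho}\,(\mathbb P_n-E)b_\varrho,\quad X_\varrho=\sqrt{\varrho/n}\sum_i\widehat b_\varrho(z_i)p_i.$$

*Many $Z_\varrho$ are large.* We have $b_\varrho\le C$, $Eb_\varrho=1/\varrho$, and $b_\varrho\ge c$ on $|y|\le1/\varrho$. So the variances of the $Z_\varrho$ lie between $c$ and $C$, and $|\mathrm{cov}(Z_\varrho,Z_{\varrho'})|\le C\sqrt{\varrho/\varrho'}$ for $\varrho<\varrho'$. Their summands are uniformly $o(1)$, so the bivariate central limit theorem holds uniformly over pairs.

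For fixed $A$, the events $\{Z_\varrho>A\}$ therefore have probabilities bounded below. Their covariances vanish as $n$ and $\varrho'/\varrho$ grow. By Chebyshev's inequality, at least $c_AL$ of them occur with high probability, for some $c_A>0$.

*Most $X_\varrho$ are small.* Bound the $j$th term of $X_\varrho$ either by $\widehat b_\varrho\le C$ and (A.1), or by $p_{ij}\le\pi_j\rho_j/f_{\widehat\theta}(z_i)$ and $\widehat b_\varrho/f_{\widehat\theta}\le Cb_{\varrho/2}$. This gives
$$\sum_{\varrho\in\mathcal D}X_\varrho\le C\Gamma\sqrt n\sum_{j\text{ central}}\pi_j\sum_{\varrho\in\mathcal D}\min(\varrho^{1/2},\rho_j\varrho^{-1/2}).$$
The inner sum is at most $C\min(\rho_j,\sqrt{\rho_j},n^{\alpha_2/2})$. It is at most $Cn^{-\eta/2}\sqrt{\rho_j}$ when $\rho_j$ is outside the window.

Components with $\rho_j<\underline\rho$ or with level below $n^{-1/2}$ thus contribute $O_p(1)$. Among the others, those of level above one have total weight $O_p(L/n)$ by (A.11), and contribute $o_p(1)$. Within each remaining level, the Cauchy–Schwarz inequality and (A.11) give
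$$\sqrt n\sum_j\pi_j\sqrt{\rho_j}\le C\sqrt{nte_t}\le C\sqrt{V_t}.$$
On $\Omega_n$, at most $J_n$ levels meet the window. By (A.12) and the Cauchy–Schwarz inequality again,
$$\sum_{\varrho\in\mathcal D}X_\varrho=O_p(1+\sqrt{J_nL})=o_p(L).$$
Hence on $\Omega_n$, apart from an event of vanishing probability, some $\varrho$ has $Z_\varrho>A$ and $X_\varrho\le1$. Since $A$ is arbitrary, the lemma follows. ∎

*Part (i).* Lemma 7 with $J_n=m$ shows that $\gamma\to\infty$ in probability. In particular, $J=m-m_0$ with high probability. For fixed $k$, (A.13) shows that the components in levels $2^{-k}\le\sqrt nt\le2^k$ have $\gamma_j=O_p(1)$. These levels are therefore empty with high probability. By (A.4) and (A.11),
$$\sqrt n\,\epsilon\le o_p(1)+C2^{-k}+C\sum_{t>2^k/\sqrt n}\frac{W_t+O_p(1)}{\sqrt n\min(t,1)}.$$
The reciprocals of the denominators sum to at most $2^{-k}+O(L/\sqrt n)$, and the $O_p(1)$ term does not depend on $k$ or $t$. Letting $k\to\infty$ gives $\sqrt n\epsilon=o_p(1)$.

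A compact subset of $(0,2\max_j\sigma_j^{*2})$ corresponds to values $\rho_j$ in some $[\rho',\rho'']$ with $Eb_{\rho'}^2<\infty$. Such components have $\gamma_j\le Cn\epsilon^2\mathbb P_nb_{\rho'}^2+1=O_p(1)$, so they too are absent with high probability.

*Part (ii).* By (A.13), $\gamma\le\sum_j\gamma_j/(m-m_0)=O_p(1)$. Lemma 7 then gives $\Pr(\Omega_n)\to0$. ∎

### A.7 Proof of Theorem 3

*Sufficiency.* Subtract the condition $\nabla\ell_0(\widetilde\theta)\in n\lambda\,\partial\mathcal P(\widetilde\theta)$ from (A.5), and take the inner product with $\widehat\theta-\widetilde\theta$. The penalty is convex, and $\ell_0/n$ is strongly concave near $\theta^*$. With (A.6), this gives
$$\|\widehat\theta-\widetilde\theta\|\le C\epsilon+o_p(n^{-1/2}).$$
Theorem 2(i) completes this direction.

*Necessity.* Suppose that $m\ge cL$ along a subsequence, and that nevertheless $\sqrt n(\check\theta-\widetilde\theta)=o_p(1)$. Take the tilt of Section A.4, with $\sqrt n\delta\to\infty$ slowly enough to preserve this convergence as well. Choose a regular sequence along which it holds. Since $d\ge\delta$, Lemma 6 applies.

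By (A.13), $\gamma=O(1+nd^2/L)=o(nd^2)$. Use (A.14) with $\varrho=\varrho_0$ and $e=\eta d$, and divide by $\eta nd^2$. We have $\mathbb P_n\zeta=\delta E\zeta^2+O_p(n^{-1/2})$, and we may choose the sequence so that this remainder is $O(n^{-1/2})$. Since $\varrho_0b_{\varrho_0}=1+\zeta$, the limits used in Lemma 6 give
$$0\ge-E\xi(1+\zeta)-O(\eta).$$

Let $u_0$ have weight coordinates $\pi^*$ and all other coordinates zero. Then $u_0^{\rm T}\psi=1$, so $E\xi=0$. Letting $\eta\downarrow0$ gives $E\xi\zeta\ge0$, and Lemma 6 gives $\xi=0$.

By (A.3), $u=-su_0$ and $Q$ is a point mass of size $s$ at $\varrho_0$. In particular, $s>0$. Thus $\Delta=-\delta u_0+o(\delta)$, and rescaling the weights yields
$$\check\theta-\theta^*=o(\delta).$$
On the other hand, stationarity of $\widetilde\theta$, (A.7) and $\lambda=o(\delta)$ give
$$\widetilde\theta-\theta^*=\delta\,\mathcal I^{-1}E\zeta\psi+o(\delta).$$
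Since $E\zeta\psi\ne0$, we obtain $\sqrt n\|\check\theta-\widetilde\theta\|\to\infty$, a contradiction. ∎

## B The Penalty and the Existence of a Maximizer

*Proof of Proposition 1.* Part (i) is immediate for Mix-L. For Mix-HP-L it suffices to treat one coordinate. Let $a=\beta_{0,I}-\beta_0$, which is the average of $\beta_j$ over $I$. By symmetry, take $a\ge0$. The cluster-specific effects sum to zero, so $|I|a\le T$.

Some $j\in I$ has $\beta_j\ge a$, and its term in the penalty falls by $a$ on recentering. The other $|I|-1$ terms and the common-effect term each rise by at most $a$. Hence
$$\mathcal P_I\le\mathcal P-T+(|I|-1)a\le\mathcal P-T/|I|.$$

For part (ii), note that $|y|\,g_{\rho_j,\phi_j}(z)\le1+|x^{\rm T}\phi_j|\le1+\mathcal P$. So (2.2) is at most
$$n\log(1+\mathcal P)-\sum_i\log|y_i|-n\lambda\mathcal P. \tag{B.1}$$
This makes the boundedness results of Städler et al. (2010) and Li et al. (2022) uniform in $m$. It also shows that $\mathcal P$ is bounded along a maximizing sequence.

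Pass to a subsequence in which the number of components is constant and all parameters converge, allowing $\rho_j\in[0,\infty]$. Components with limiting $\pi_j=0$ or $\rho_j\in\{0,\infty\}$ contribute nothing at the data. Deleting them does not increase the penalty, by part (i). Rescaling the remaining weights does not decrease the likelihood. The result is a maximizer.

Finally, by Carathéodory's theorem, at most $n+1$ components of any fit can be reweighted to reproduce $(f(z_1),\ldots,f(z_n))$. By part (i), their penalty is no larger. ∎

## References

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Annals of Statistics* 23, 221–233.

Chen, J. and A. Khalili (2008). Order selection in finite mixture models with a nonsmooth penalty. *Journal of the American Statistical Association* 103, 1674–1683.

Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads. I. *Proceedings of the Royal Society A* 183, 405–435.

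Do, D., L. Do, S. McKinley, J. Terhorst, and X. Nguyen (2024). Dendrogram of mixing measures: Hierarchical clustering and model selection for finite mixture models. arXiv:2403.01684.

Gassiat, E. and R. van Handel (2013). Consistent order estimation and minimal penalties. *IEEE Transactions on Information Theory* 59, 1115–1128.

Ghosal, S. and A. W. van der Vaart (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Annals of Statistics* 29, 1233–1263.

Han, Y., Y. Shen, and Y. Wu (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.

Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II, 807–810.

Ho, N. and X. Nguyen (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Annals of Statistics* 44, 2726–2755.

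Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I* (2nd ed.). Springer.

Khalili, A. and J. Chen (2007). Variable selection in finite mixture of regression models. *Journal of the American Statistical Association* 102, 1025–1038.

Khalili, A., P. Liu, H. Nguyen, and N. Ho (2026). Joint estimation and feature selection in overspecified finite mixture of regressions. arXiv:2610.22851.

Li, Y., C. Yu, Y. Zhao, W. Yao, R. H. Aseltine, and K. Chen (2022). Pursuing sources of heterogeneity in modeling clustered population. *Biometrics* 78, 716–729. arXiv:2003.04787.

Manole, T. and A. Khalili (2021). Estimating the number of components in finite mixture models via the Group-Sort-Fuse procedure. *Annals of Statistics* 49, 3043–3069.

Nguyen, N. N. and X. Nguyen (2026). Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836.

Städler, N., P. Bühlmann, and S. van de Geer (2010). $\ell_1$-penalization for mixture regression models. *TEST* 19, 209–256.

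van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Zhang, Yan and S. Volgushev (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.

Zhang, Yuyang and Q. Zhang (2026). Solving the Ho–Nguyen conjecture for Gaussian mixtures: Applications to mixtures of experts. arXiv:2610.27265.
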